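# Points Can Stay Home! Space-Optimal Approximate Nearest-Neighbor Classification for Fixed Dimension and Few Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condensation algorithms shrink a training set to a size governed by its number $\kappa$ of nearest-enemy points and its margin $\gamma$. Their purpose is a classifier that is small, fast, and faithful to the nearest-neighbor rule. We determine how small such a classifier can be, in Euclidean space of fixed dimension $d\ge2$ and for a bounded number of classes, when every query must receive the label of a $(1+\varepsilon)$-approximate nearest-neighbor.

For small $\varepsilon$, and $\kappa$ at most a small multiple of $\gamma^{-d}$, the worst-case answer is
$$\Theta\Big(\kappa\,\log\big(2+\tfrac1{\kappa\gamma^d}\big)\,\varepsilon^{-(d-1)/2}\Big)\ \text{bits}.$$
The lower-bound holds for every representation, with unlimited query time. The upper-bound is attained by a data structure that keeps no list of training points and answers queries in $O(\log\frac1{\gamma\varepsilon})$ time on a RAM with the floor function. Its main ingredient stores a convex subset of the unit ball in $O(\varepsilon^{-(d-1)/2})$ bits, and evaluates its support function within $\varepsilon$ in $O(\log\log\frac1\varepsilon)$ time.

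## 1 Introduction

A *training set* $P$ is a set of $n$ points of $\mathbb R^d$, each labeled with one of $c\ge2$ classes. The *nearest-neighbor rule* gives a query $q\in\mathbb R^d$ the label of the point of $P$ closest to it. The rule needs the whole training set in memory, and *nearest-neighbor condensation* [11] tries to avoid this cost by keeping only a subset.

The subset is a means to an end. What one wants is to reproduce the decisions of the rule with little memory and little time. We therefore allow any representation, and charge for each of its bits. An *$\varepsilon$-classifier* for $P$ is a data structure that, for every $q\in\mathbb R^d$, returns the label of some $p\in P$ with
$$|q-p|\le(1+\varepsilon)\operatorname{dist}(q,P).$$
It classifies all training points correctly, and can disagree with the rule only where two classes are almost tied. How many bits does an $\varepsilon$-classifier need? Do fast queries need more?

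**Related work.** A subset of $P$ is *consistent* if the rule over it classifies all of $P$ correctly. CNN [11], FCNN [2] and NET [10] compute such subsets. Flores-Velazco and Mount [7] analyzed condensation through the number $\kappa$ of nearest-enemy points, and proved that their RSS algorithm selects $O(\kappa)$ points in fixed dimension. Our starting point is the work of Flores-Velazco [6], whose SFCNN algorithm selects $O(\kappa\log\frac1\gamma)$ points in doubling spaces. His proof charges a constant number of points to each nearest-enemy at each scale. We reuse this charging argument.

Consistency says nothing about new queries. For these, Flores-Velazco and Mount [8] gave subsets of $O(\kappa\log\frac1\gamma\cdot\varepsilon^{-(\mathrm{ddim}+1)})$ points that act as $\varepsilon$-classifiers in doubling dimension $\mathrm{ddim}$, with improvements in Euclidean space. Such a subset must still be searched. Their Chromatic AVD [9] uses $O(k_\varepsilon/\varepsilon^d)$ words and $O(\log k_\varepsilon+\varepsilon^{-(d-1)/2})$ query time, independently of $\gamma$, where $k_\varepsilon$ counts the points that approximately define the class boundaries.

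Approximate nearest-neighbor search also yields $\varepsilon$-classifiers, but their size grows with $n$. Arya, da Fonseca and Mount [3] obtain $O(\log\frac n\varepsilon)$ time with $O(n/\varepsilon^{d/2})$ words, and Indyk and Wagner [12] study the space in bits. The former result rests on a structure for approximate polytope membership with $O(\varepsilon^{-(d-1)/2})$ words and $O(\log\frac1\varepsilon)$ query time.

**Contributions.** Fix $d\ge2$, and let
$$w=\kappa\log\Big(2+\frac1{\kappa\gamma^d}\Big)=O\Big(\kappa\log\frac1\gamma\Big).$$

- For $\varepsilon\le2^{-10}$ and $\gamma\le\kappa^{-1/d}/400$, an $\varepsilon$-classifier needs $\Omega(w\,\varepsilon^{-(d-1)/2})$ bits in the worst case, even with two classes (Theorem 1).
- Every training set has an $\varepsilon$-classifier with $O(w(\varepsilon^{-(d-1)/2}+\log c))$ bits and query time $O(\log\frac1{\gamma\varepsilon})$ (Theorem 7). For bounded $c$, this has two consequences:
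  - In the range above, the optimal space for unlimited query time already suffices for logarithmic query time.
  - For constant $\varepsilon$, the bound of [6] on the number of *points* becomes a bound on the number of *bits*, and covers all queries.
- Support functions and approximate membership for convex bodies need only $O(\varepsilon^{-(d-1)/2})$ bits and $O(\log\log\frac1\varepsilon)$ time (Theorem 2). This improves both bounds of [3] for membership, at the price of using the floor function.

**Preliminaries.** Coordinates are normalized so that $P\subset[0,1)^d$. An *enemy* of $p\in P$ is a point of $P$ with another label, and $\operatorname{ne}(p)$ is a closest one, with ties broken arbitrarily. We set $\kappa=|\{\operatorname{ne}(p):p\in P\}|$. The *margin* $\gamma\in(0,\frac12]$ is a lower-bound on the distance between enemies. We assume $0<\varepsilon\le\frac12$ and write $m=d-1$. Logarithms are binary, and hidden constants depend only on $d$.

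A data structure is a bit string, and the query algorithm has no other access to $P$. In unit time, it can perform an arithmetic operation or a comparison, take the floor of a number of magnitude $(\gamma\varepsilon)^{-O(1)}$, or read $O(\log\frac1{\gamma\varepsilon})$ consecutive bits. Construction times refer to the real RAM with the floor function.

We use two classical theorems.

- *John's theorem.* For every convex body $D\subset\mathbb R^m$, there is an ellipsoid $E$ centered at the origin such that $D$ contains a translate of $E$ and lies in a translate of $mE$.
- *Bronshtein's theorem* [5]. For $0<\alpha\le1$, the convex 1-Lipschitz functions from $[0,1]^m$ to $[-1,1]$ can be covered by $2^{O(\alpha^{-m/2})}$ balls of radius $\alpha$ in the supremum norm.

## 2 Few Enemies Can Hide Many Bits

A small value of $\kappa$ does not make the class boundary simple. Two points can be the nearest-enemies of all the others, while those others shape the boundary freely at every scale.

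**Theorem 1.** *Let $\kappa\ge2$, $\gamma\le\kappa^{-1/d}/400$ and $\varepsilon\le2^{-10}$. Consider any scheme that gives an $\varepsilon$-classifier for every two-class training set with at most $\kappa$ nearest-enemy points and margin $\gamma$. On one of these sets it uses $\Omega(w\,\varepsilon^{-(d-1)/2})$ bits, whatever its query time.*

We prove this by building a family of training sets that the queries tell apart. For $y\in\mathbb R^m$, define a red point, a blue point, and a query:
$$r(y)=(y,\,2y_1),\qquad b(y)=(y,\,-2y_1),\qquad q(y)=(y+4y_1e_1,\;0).$$
For either $p=r(y')$ or $p=b(y')$, expanding gives
$$|q(y)-p|^2=20y_1^2+|y-y'|^2+4(y_1-y_1')^2.\tag{1}$$

**Hub arrangement.** The hub consists of the two points $r(\gamma e_1)$ and $b(\gamma e_1)$.

**Layer arrangements.** Let $\lambda_j=2\gamma4^j$, and let $J$ be the largest integer with $\Lambda:=\lambda_{J-1}\le\kappa^{-1/d}/200$. Then $J\ge1$ and $J=\Theta(w/\kappa)$. Put $s=16\sqrt\varepsilon\le\frac12$. For $0\le j<J$, let
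$$Y_j=\lambda_j\Big((e_1+s\mathbb Z^m)\cap\big([1,2]\times[0,1/d]^{m-1}\big)\Big).$$
Each $Y_j$ has $\Omega(\varepsilon^{-m/2})$ positions. For each position $y$, we freely choose exactly one of $r(y)$ and $b(y)$. The chosen points and the hub form a *gadget*.

Every choice is revealed by a query. Let $y\in Y_j$. Any other position $y'$, including that of the hub, has $|y-y'|\ge s\lambda_j$. By (1), the point chosen for $y$ is at squared distance $20y_1^2\le80\lambda_j^2$ from $q(y)$. Every other point of the gadget is at squared distance at least
$$20y_1^2+256\,\varepsilon\lambda_j^2>(1+\varepsilon)^2\,20y_1^2 .$$
So the chosen color is the only valid answer for $q(y)$.

Nevertheless, a gadget has only two nearest-enemy points. All positions satisfy $0\le y_i\le y_1/d$ for $i\ge2$, and
$$|r(y)-b(y')|^2-|r(y)|^2=|b(y')|^2+6y_1y_1'-2\sum_{i\ge2}y_iy_i'.$$
For $y'=\gamma e_1$, the right side is $5\gamma^2+6\gamma y_1$. For $y'$ in a layer, it is at least $5y_1'^2+5y_1y_1'\ge20\gamma^2+10\gamma y_1$. Hence the blue hub point is the nearest-enemy of every red point, and symmetrically for the other color. Also, the last coordinates of two enemies differ by at least $4\gamma$.

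**The training set.** Split the unit cube into $\lceil\kappa^{1/d}\rceil^d$ equal cubes, whose side is at least $100\Lambda$. Translate a gadget to the center of each of $\lfloor\kappa/2\rfloor$ of them, with independent choices. The points and queries of a gadget lie within $11\Lambda$ of its center. Thus gadgets affect neither each other's nearest-enemies nor each other's valid answers.

In total there are $n_0=\Omega(w\,\varepsilon^{-m/2})$ binary choices. The $2^{n_0}$ resulting training sets need distinct bit strings, so one string has length at least $n_0$. This proves Theorem 1. ∎

## 3 Keeping Distance: Region by Region

Our classifier will describe class boundaries by support functions, $h_K(v)=\max_{y\in K}\langle v,y\rangle$. This section shows how to store them. It will be important that less accurate answers come faster.

**Theorem 2.** *Let $K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and let $\delta=2^{-L}$ for an integer $L\ge1$. There is a data structure of $O(\delta^{-(d-1)/2})$ bits that, given $v\in\mathbb R^d$ and an integer $t\ge0$, returns $h_K(v)$ with error at most $2^t\delta|v|_\infty$ in time*
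$$O\Big(\log\Big(2+\frac L{t+1}\Big)\Big).$$
*It uses words and floors of $O(L)$ bits. If $K$ is given as the convex hull of $s$ points, it can be built in time polynomial in $s$ and $1/\delta$.*

The claim about membership follows by polarity. An affine map places any convex body $K$ between the balls of radii $1$ and $d$ about the origin. Then $q\in\lambda K$ if and only if $h_{K^\circ}(q)\le\lambda$. After rejecting queries with $|q|>d$, one evaluation with $t=0$ distinguishes $q\in K$ from $q\notin(1+O(\delta))K$.

By homogeneity, it suffices to evaluate $h_K$ on the $2d$ facets of $[-1,1]^d$. So fix a convex 1-Lipschitz function $f:\mathbb R^m\to\mathbb R$ with $|f(0)|\le1$, to be evaluated on $C=[-1,1]^m$.

**Regions.** For $x\in\mathbb R^m$ and $0<\eta\le1$, define
$$M_\eta(x)=\{v\in[-1,1]^m:\ f(x+v)+f(x-v)-2f(x)\le\eta\}.$$
This symmetric convex body contains the Euclidean ball of radius $\eta/2$. When $\eta$ is understood, we write it as $M(x)$, and write $\|\cdot\|_x$ for the norm with this unit ball. Let $\ell_x$ be an affine function supporting $f$ at $x$, and let $g_x=f-\ell_x\ge0$.

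These bodies are a form of Macbeath region. The next two lemmas adapt known facts about such regions [1, 3], and we prove them in the form we need.

**Lemma 3.**

1. *On $x+M(x)$ we have $g_x\le\eta$. On $x+M(x)/2$, the function $g_x$ is $2\eta$-Lipschitz for $\|\cdot\|_x$.*
2. *If $p\in x+M_\eta(x)/4$ and $0<\eta'\le\eta$, then $\frac{\eta'}{4\eta}M_\eta(x)\subseteq M_{\eta'}(p)$.*
3. *If $p\in x+M(x)/16$, then $M(x)/4\subseteq M(p)\subseteq4M(x)$.*

*Proof.* For $v\in M(x)$ we have $g_x(x+v)+g_x(x-v)\le\eta$, and both terms are nonnegative. Take distinct $u,u'\in x+M(x)/2$, and extend the segment from $u'$ to $u$ by length $\frac12$ in $\|\cdot\|_x$. Its new endpoint $u''$ lies in $x+M(x)$. By convexity,
$$\frac{g_x(u)-g_x(u')}{\|u-u'\|_x}\le2\big(g_x(u'')-g_x(u)\big)\le2\eta .$$
This proves part 1.

If $\|v\|_x\le\eta'/(4\eta)$, then part 1 gives $f(p+v)+f(p-v)-2f(p)\le4\eta\|v\|_x\le\eta'$. This proves part 2, and with $\eta'=\eta$ also the first inclusion of part 3. That inclusion implies $x\in p+M(p)/4$, so exchanging $x$ and $p$ in part 2 gives the second. ∎

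**Lemma 4.** *There is a set $X_\eta\subset C$ of $O(\eta^{-m/2})$ points such that the bodies $x+M(x)/16$, for $x\in X_\eta$, cover $C$.*

*Proof.* Take a grid in $C$ with covering radius at most $\eta/400$. Scan its points one by one, and select $x$ if $x+M(x)/300$ is disjoint from the corresponding bodies of all points selected so far.

For each grid point $p$, the body $p+M(p)/300$ meets some selected $x+M(x)/300$. Applying Lemma 3(3) twice at a common point gives $M(p)\subseteq16M(x)$, and so $\|p-x\|_x\le17/300$. A Euclidean displacement of $\eta/400$ adds at most $1/200$. The sum is below $1/16$, which proves the covering.

To count, we combine a volume product, in the spirit of [4], with Minty's change of variables [15]. Let $D_0(p)$ be the set of vectors $y$ such that
$$f(z)\ge f(p)+\langle y,z-p\rangle-\eta\quad\text{for all }z.\tag{2}$$
It is a closed convex subset of the unit ball. Let $D(p)$ be its closed $\eta$-neighborhood. We claim that
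$$v\notin M(p)\quad\Longrightarrow\quad\max_{y,y'\in D(p)}\langle y-y',v\rangle\ge\eta/2.\tag{3}$$

This is clear if $|v|>1$. Otherwise, after possibly negating $v$, we have $g_p(p+v)>\eta/2$. A subgradient $u$ of $g_p$ at $p+v$ then has $\langle u,v\rangle>\eta/2$. With $\alpha=\eta/(2\langle u,v\rangle)<1$, every $z$ satisfies
$$g_p(z)\ge\alpha g_p(z)\ge\langle\alpha u,z-p\rangle-\eta/2.$$
Thus both $\nabla\ell_p$ and $\nabla\ell_p+\alpha u$ lie in $D_0(p)$, which proves (3).

Let $E$ be John's ellipsoid for $D(p)$. By (3), $M(p)$ contains $\frac\eta{4m}E^\circ$. Since $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ is a constant,
$$\operatorname{vol}M(p)\cdot\operatorname{vol}D(p)=\Omega(\eta^m).\tag{4}$$

Now consider the compact set $W=\{(p,y):p\in[-2,2]^m,\ y\in D(p)\}$. By (4) and Lemma 3(3), the part of $W$ above each selected body $x+M(x)/300$ has volume $\Omega(\eta^m)$. These parts are disjoint.

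On the other hand, adding two instances of (2) shows that $\langle y-y',p-p'\rangle\ge-O(\eta)$ for any two points of $W$. If $p+y=p'+y'$, this says that $|p-p'|=O(\sqrt\eta)$. The map $(p,y)\mapsto(p,p+y)$ preserves volume, and $p+y$ ranges over a bounded set. So $\operatorname{vol}W=O(\eta^{m/2})$, and the bound on $|X_\eta|$ follows. ∎

The *region* of $x\in X_\eta$ is $R(x)=C\cap(x+M_\eta(x)/4)$. We lay a grid on it that follows its shape.

**Lemma 5.** *For every integer $N\ge1$, there are an integer matrix $T$ and an integer vector $b$, with entries of magnitude $O(N/\eta)$, such that $|Tv|_\infty\ge N\|v\|_x$ for all $v$, and $Tq-b\in[0,c_0N]^m$ for all $q\in R(x)$. The integer $c_0$ depends only on $m$.*

*Proof.* Let $V$ be a matrix with columns in $M(x)$ that maximizes $|\det V|$. Cramer's rule and the triangle inequality give
$$|V^{-1}v|_\infty\le\|v\|_x\le m|V^{-1}v|_\infty.$$
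Obtain $T$ by rounding the entries of $m(N+m)V^{-1}$ to integers. This changes the image of $v$ by at most $m|v|_\infty\le m\|v\|_x$ in each coordinate. Hence $N\|v\|_x\le|Tv|_\infty\le O(N)\|v\|_x$. The upper estimate gives $b$. It also bounds the entries, because $\|e_i\|_x\le2/\eta$. ∎

A *tile* of $R(x)$ is a nonempty set of all its points $q$ sharing one *index* $\lfloor Tq\rfloor-b$. There are $O(N^m)$ possible indices, and each tile has diameter at most $1/N$ in $\|\cdot\|_x$.

**The hierarchy.** The hierarchy of [3] gains a constant factor of accuracy per level. Coarse levels use very little of the available space, and we spend the rest on larger jumps.

For a small constant $\beta>0$, let $\theta$ be the largest power of two not exceeding $\max\{1,(\beta L)^{2/m}\}$. Then $\theta\delta\le1$ and $\theta^{m/2}=\Theta(L)$. Define
$$a_i=(4/3)^i,\qquad\eta_i=\min\{1,\ 2^{\lceil a_i\rceil-1}\theta\delta\},$$
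and let $k$ be the first index with $\eta_k=1$. Note that $\eta_0=\theta\delta$ and $a_k=O(L)$.

The nodes of level $i$ are the points of $X_{\eta_i}$. Each node stores $\ell_x$, rounded to $O(L)$ bits with error at most $\delta$ on $C$.

A node $x$ of level $i\ge1$ also stores the grid of Lemma 5 with $N=128\eta_i/\eta_{i-1}$, and an array with one pointer per index. For each tile, choose a point $q_0$ in it. By Lemma 4, some node $x'$ of level $i-1$ has $q_0\in x'+M_{\eta_{i-1}}(x')/16$. The tile points to $x'$. By Lemma 3(2, 3), every $q$ in the tile satisfies
$$q-q_0\in\tfrac1NM_{\eta_i}(x)\subseteq\tfrac1{32}M_{\eta_{i-1}}(q_0)\subseteq\tfrac18M_{\eta_{i-1}}(x').$$
Therefore $q\in R(x')$. A fixed grid on $C$, with tiles of diameter at most $1/16$, points into level $k$ in the same way. A query thus descends through regions that contain it, in constant time per level.

Level $0$ has $O(\eta_0^{-m/2})$ nodes. The number of words at level $i\ge1$ is
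$$O\big(\eta_i^{-m/2}(\eta_i/\eta_{i-1})^m\big)=O\big(\eta_0^{-m/2}\,2^{-m\,a_{i-1}/3}\big).$$
These sum to $O(\eta_0^{-m/2})$ words of $O(L)$ bits. By the choice of $\theta$, this is $O(\delta^{-m/2})$ bits.

**The dictionary.** Level $0$ has accuracy $\theta\delta$. To gain the last factor $\theta$, we let regions with similar contents share a table, a standard device in succinct data structures.

Give each node $x$ of level $0$ the grid of Lemma 5 with $N=\theta$. On the convex set $U=TR(x)-b$, define
$$G_x(u)=g_x(T^{-1}(u+b))/\delta .$$
By Lemma 3(1), this convex function takes values in $[0,\theta]$ and is 2-Lipschitz for $|\cdot|_\infty$. Extend it to $[0,c_0\theta]^m$ by $u\mapsto\min_{u'\in U}(G_x(u')+2|u-u'|_\infty)$. The extension is convex, 2-Lipschitz, and bounded by $O(\theta)$. The *table* of $x$ lists $\lfloor G_x\rfloor$ at the integer points of this cube.

Scan the nodes, and add a table to the dictionary only if it differs from each earlier dictionary table by more than 2 in some entry. Every node points to a dictionary table within 2 of its own.

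After rescaling, Bronshtein's theorem covers the functions $G_x$ by $2^{O(\theta^{m/2})}$ balls of radius 1. Each ball contributes at most one table. The dictionary therefore takes
$$2^{O(\theta^{m/2})}\cdot O(\theta^m\log2\theta)=O\big(2^{O(\beta L)}L^3\big)$$
bits. This is $O(\delta^{-1/2})$ once $\beta$ is small enough.

*Proof of Theorem 2.* The space was bounded above. Given $q\in C$ and $t$, descend until a level with $\eta_i\le2^t\delta$ is reached, and return the stored value of $\ell_x(q)$. The error is at most $\eta_i+\delta$. If there is no such level, descend to level $0$, and add to the stored $\ell_x(q)$ the dictionary entry at $\lfloor Tq\rfloor-b$, multiplied by $\delta$. The error is then at most $6\delta$. Building the structure for $\delta/8$ gives the stated accuracy.

If $t\le2\log\theta+2$, then $t=O(\log2L)$, and the time $O(k+1)=O(\log2L)$ is within the claimed bound. Otherwise $2^t\delta\ge2^{t/2}\eta_0$, so any level with $a_i\le t/2$ stops the descent. All visited levels but the last then satisfy $t/2<a_i\le a_k=O(L)$. There are $O(\log(2+L/t))$ of them.

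Finally, if $K$ is the hull of $s$ points, each $M_\eta(x)$ is a polytope with $O(s^2)$ constraints. The columns of $V$ can be chosen among its vertices. All other steps are scans of sets of polynomial size, or linear programs in fixed dimension. ∎

## 4 Who is Closer? Cell by Cell

The distance to a point set is a function of $d$ variables, but our space bound only pays for convex functions of $d-1$ variables. We therefore never evaluate such distances. We only compare the distances to two separated sets, and this requires just the surface between them.

**Comparing Two Cells.** A *cell* of side $\sigma=2^{-i}$ is a half-open dyadic subcube of $[0,1)^d$. Its diameter is at most $d\sigma$. Two cells of equal side are *adjacent* if their closures meet; in particular, a cell is adjacent to itself.

The next proof writes a bisector as a difference of two convex functions, an idea that goes back to Zajíček [16].

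**Lemma 6.** *Let $A$ and $B$ be nonempty finite subsets of two non-adjacent cells of side $\sigma$, whose union has diameter at most $12d\sigma$. Let $\delta=2^{-L}$. There is a test, stored in $O(\delta^{-m/2})$ bits, that takes the two cells, a point $q\in\mathbb R^d$ and an integer $t\ge0$, runs in time $O(\log(2+\frac L{t+1}))$, and satisfies:*

- *if $\operatorname{dist}(q,A)\le\operatorname{dist}(q,B)$, it accepts;*
- *if it accepts, then $\operatorname{dist}(q,A)\le\operatorname{dist}(q,B)+O(2^t\delta\sigma)$.*

*Proof.* Apply a similarity determined by the two cells, so that $\sigma=1$, all $a\in A$ have $a_d\le0$, all $b\in B$ have $b_d\ge1$, and all these points have norm at most $r=O(1)$. Write $q=(y,z)$ with $y\in\mathbb R^m$, and let
$$f_A(q)=\max_{a\in A}\big(\langle q,a\rangle-|a|^2/2\big).$$
Define $f_B$ likewise. Then
$$\operatorname{dist}(q,A)^2-\operatorname{dist}(q,B)^2=2\big(f_B(q)-f_A(q)\big).\tag{5}$$
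For fixed $y$, the function $f_B-f_A$ increases in $z$ with slopes in $[1,2r]$. So it has a unique zero $\zeta(y)$.

Let $\hat p=(p_1,\dots,p_m,-|p|^2/2)$. For $s\in\{0,1\}$, let $K_s$ be the convex hull of the points $\lambda\hat a+(1-\lambda)\hat b$ over all $a\in A$ and $b\in B$, where $\lambda\in[0,1]$ solves $\lambda a_d+(1-\lambda)b_d=s$. For every $z$,
$$\big\langle(y,1),\,\lambda\hat a+(1-\lambda)\hat b\big\rangle=\lambda\Big(\langle q,a\rangle-\tfrac{|a|^2}2\Big)+(1-\lambda)\Big(\langle q,b\rangle-\tfrac{|b|^2}2\Big)-sz .$$
Take $z=\zeta(y)$, where $f_A$ and $f_B$ have a common value $F$. The right side is at most $F-s\zeta(y)$, with equality when $a$ and $b$ attain their maxima. Hence $h_{K_s}(y,1)=F-s\zeta(y)$, and
$$\zeta(y)=h_{K_0}(y,1)-h_{K_1}(y,1).$$

Both $K_0$ and $K_1$ lie in a ball of radius $O(1)$ about the origin of $\mathbb R^d$. Store them by Theorem 2, scaling the bodies and $\delta$ by constants. We obtain an estimate $\tilde\zeta$ of $\zeta(y)$ with error at most $e=2^t\delta(1+|q|_\infty)$. The test accepts when $z\le\tilde\zeta+e$.

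If $A$ is at least as close as $B$, then $z\le\zeta(y)$ and the test accepts. If it accepts, then $z\le\zeta(y)+2e$, so (5) is at most $8re$. To finish, divide by
$$\operatorname{dist}(q,A)+\operatorname{dist}(q,B)\ge\max\{1,|q|-r\}=\Omega(1+|q|).\qquad∎$$

**Theorem 7.** *For fixed $d\ge2$, every training set $P\subset[0,1)^d$ has an $\varepsilon$-classifier of*
$$O\big(w\,(\varepsilon^{-(d-1)/2}+\log c)\big)\ \text{bits}$$
*with query time $O(\log\frac1{\gamma\varepsilon})$ in the model of Section 1. It can be built in time $O(n\log\frac1{\gamma\varepsilon})+w\,\varepsilon^{-O(1)}$.*

The rest of this section proves the theorem. Let $\delta=2^{-L}=\Theta(\varepsilon)$ be sufficiently small relative to $\varepsilon$.

**The Data Structure.** A cell is *nonempty* if it contains a point of $P$. A nonempty cell $Q$ of side $\sigma$ is *active* if the cells of side $\sigma$ within distance $6d\sigma$ of $Q$ together contain two different labels. The root is active, and so is the parent of any other active cell. Thus the active cells and their nonempty children are the nodes of a tree.

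For each node $Q$, let $A_Q$ contain one point from each nonempty subcell of side $\delta\sigma$. For all $q$,
$$\operatorname{dist}(q,P\cap Q)\le\operatorname{dist}(q,A_Q)\le\operatorname{dist}(q,P\cap Q)+d\delta\sigma.\tag{6}$$
These sets are used only during construction. The record of $Q$ holds:

- the label of one of its points, and a bit telling whether all its points have this label;
- the test of Lemma 6 for $(A_Q,A_{Q'})$, for every non-adjacent node $Q'$ of the same side with $\operatorname{diam}(Q\cup Q')\le12d\sigma$.

The tests occupy $O(1)$ slots of equal length, indexed by the position of $Q'$ relative to $Q$.

We store the tree without pointers, following Jacobson [13]. List its $S$ nodes in level order, and concatenate their masks of $2^d$ bits that mark which children are nodes. The $i$-th one in this string corresponds to node $i+1$. Store a prefix count every $\lceil\frac12\log S\rceil$ bits, and a table that counts the ones in any string of that length. This takes $O(S)$ bits, and locates the record of a child in constant time.

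**Size Upper-Bound.** We charge cells to nearest-enemies, as in [6]. If $Q$ is active with side $\sigma$, every $p\in P\cap Q$ has an enemy within distance $8d\sigma$. Hence $\sigma\ge\gamma/(8d)$, and $Q$ lies within distance $8d\sigma$ of a nearest-enemy point. So the tree has depth $O(\log\frac1\gamma)$, and there are $O(\min\{\kappa,\sigma^{-d}\})$ active cells of side $\sigma$.

The levels with $\sigma\ge\kappa^{-1/d}$ contribute $O(\kappa)$ cells in total. There are $O(w/\kappa)$ other levels, each contributing $O(\kappa)$. Therefore $S=O(w)$. Each record takes $O(\varepsilon^{-m/2}+\log c)$ bits, which gives the space bound.

For the construction, build the tree of all nonempty cells to depth $O(\log\frac1{\gamma\varepsilon})$. This takes $O(n)$ time per level, including the label information and the lists of nearby cells, which are obtained from those of the parents. It yields the active cells and the sets $A_Q$. Since $|A_Q|\le\delta^{-d}$, each test is built in time $\varepsilon^{-O(1)}$.

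**A Query Algorithm.** We keep a list of nodes of equal side $\sigma$, together with their positions. Initially the list contains the root, and a counter $j$ is zero. Repeat the following steps.

1. If all points in the listed cells have the same label, return it.
2. Replace the listed cells by their nonempty children, and halve $\sigma$.
3. If some listed cell is within distance $\sigma$ of $q$, discard the cells farther than $2d\sigma$ from $q$.
4. Otherwise, increase $j$ by one and set $t=\lfloor j/2\rfloor$. Find a listed cell $Q$ whose tests against all non-adjacent listed cells accept. Keep only the cells adjacent to $Q$. If $j=L$, return the label stored at $Q$.

At the start of each iteration, the union of the listed cells has diameter at most $6d\sigma$. Indeed, step 3 leaves it within distance $3d\sigma$ of $q$, and step 4 leaves it inside a cube of side $3\sigma$. So the list has constant length. If step 1 does not return, every listed cell is active. Its children are then nodes, and all tests needed in step 4 are stored. A suitable $Q$ always exists, because a cell minimizing $\operatorname{dist}(q,A_Q)$ passes all its tests.

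**Correctness.** Let $\rho=\operatorname{dist}(q,P)$, and let $U$ be the set of training points in the listed cells.

Once step 4 has been used, step 3 never applies again, since the union of the listed cells shrinks and $\sigma$ decreases. Until then, $U$ contains a nearest-neighbor of $q$: the condition of step 3 implies $\rho\le2d\sigma$, so its cell is kept. Consequently, if $\sigma_1$ is the side at the first use of step 4, then $\sigma_1<\rho$.

Consider the $j$-th use of step 4, where $\sigma=2^{1-j}\sigma_1$. Let $Q'$ be the cell of a point of $U$ closest to $q$. If $Q'$ is adjacent to $Q$, it is kept and $\operatorname{dist}(q,U)$ does not change. Otherwise, $Q$ passed its test against $Q'$. By Lemma 6 and (6), $\operatorname{dist}(q,U)$ grows by at most
$$O(2^t\delta\sigma)=O(2^{-j/2}\delta\sigma_1).$$
These losses form a geometric series. At all times, therefore, $\operatorname{dist}(q,U)\le(1+O(\delta))\rho$.

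A label returned in step 1 is that of the closest point of $U$. A label returned in step 4 is that of some point of $U$, whose diameter is by then $O(2^{-L}\sigma_1)=O(\delta\rho)$. In both cases the label belongs to a point within distance $(1+O(\delta))\rho\le(1+\varepsilon)\rho$ of $q$.

**Query Time.** There are $O(\log\frac1\gamma)$ iterations, each taking constant time apart from the tests. Later tests ask for less accuracy, so by Lemma 6 their total cost is
$$O\Big(\sum_{j=1}^L\log\frac{4L}j\Big)=O\Big(\log\frac{(4L)^L}{L!}\Big)=O(L)=O\Big(\log\frac1\varepsilon\Big).$$
This proves Theorem 7. ∎

In the range of Theorem 1, the space bound is thus optimal up to a factor depending only on $d$ whenever $\log c=O(\varepsilon^{-(d-1)/2})$. We do not know whether the query time can be reduced further within this space.

## References

[1] A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.

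[2] F. Angiulli. Fast nearest neighbor condensation for large data sets classification. *IEEE Trans. Knowl. Data Eng.*, 19, 2007.

[3] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. *SODA*, 2017. arXiv:1612.01696.

[4] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

[5] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17, 1976.

[6] A. Flores-Velazco. Social distancing is good for points too! *CCCG*, 2020. arXiv:2006.15650.

[7] A. Flores-Velazco and D. M. Mount. Guarantees on nearest-neighbor condensation heuristics. *CCCG*, 2019. arXiv:1904.12142.

[8] A. Flores-Velazco and D. M. Mount. Coresets for the nearest-neighbor rule. *ESA*, 2020. arXiv:2002.06650.

[9] A. Flores-Velazco and D. M. Mount. Boundary-sensitive approach for approximate nearest-neighbor classification. *ESA*, 2021.

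[10] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. *NIPS*, 2014. arXiv:1404.3368.

[11] P. E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory*, 14, 1968.

[12] P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. *COLT*, 2018.

[13] G. Jacobson. Space-efficient static trees and graphs. *FOCS*, 1989.

[14] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[16] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.*, 29, 1979.
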